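# Forming Platoons on a Ring Road Under a Speed Limit: The Cost of Doing Without a Coordinator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle at the speed limit can adjust its spacing only by slowing down, and it never recovers the distance it gives up. In this paper, we ask how much of this loss a central coordinator prevents. We consider $n$ identical vehicles on a single-lane ring road below the critical density. They start at the speed limit, with safe gaps that have no rotational symmetry. They measure exactly and relay messages in both directions by one vehicle per round, but they have no identifiers and know neither $n$ nor the perimeter. We show that they can spread out evenly, or form a single platoon, with exactly the loss of an optimal coordinator. Next, we consider equally spaced platoons of a given size $k\ge2$, and show that every protocol has unbounded worst-case excess loss per vehicle. At fixed density, its optimal order is $\log n$ for deterministic protocols that settle in linear time, and $\log\log n$ for those that settle in time $O(n^\beta)$ with $\beta>1$. With one coin toss per vehicle per round, it is $\log^* n$ in both cases. For exact settling, the last two rates have sharp constants. Finally, for a given number $m\ge2$ of platoons and suitably bounded initial gaps, the optimal deterministic order is $n^{1/\beta}$.

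## I. Introduction

Connected automated vehicles can be arranged on a road in ways that human drivers cannot sustain. Close platoons reduce air drag, and even spacing shares the road equally. Reaching such an arrangement costs travel time, and the cost depends on what the vehicles know when they begin to move.

Pooladsanj, Savla and Ioannou [1] studied vehicles that keep a safe time headway on a ring road. Below a critical density, infinitely many configurations are equilibria at the speed limit. To select one, they introduced a coordinator that announces the desired configuration, the number of vehicles and the perimeter. They considered three choices: even spacing, one platoon, and several equally spaced platoons. They did not ask whether the coordinator is needed, or how much travel time it saves.

Centralized and distributed platoon formation have been compared by simulation [2]. Anonymous agents on a circle are known to converge to even spacing under local rules, even if they move in only one direction [3], [4]. The closest results on cost concern agents on a unidirectional ring network. Uniform deployment [5] and gathering into groups of at least a given size [6] can be done with a total number of moves of optimal worst-case order. The algorithms of [6] use identifiers or the number of agents. These works do not determine the gap to the centralized optimum for the same initial condition. To our knowledge, that gap and its dependence on the settling time have not been studied.

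In this paper, we determine the gap for the three configurations of [1]. The contributions are the following:

1. For even spacing and for one platoon, anonymous vehicles match the coordinator exactly from every rotationally asymmetric initial equilibrium. A deterministic protocol needs information from behind to do so.
2. For platoons of a given size, the worst-case gap is unbounded, even among nearly even initial conditions on which the coordinator's cost is bounded. We give matching bounds for linear and polynomial settling times, with and without coin tosses.
3. For a given number of platoons and suitably bounded initial gaps, we find the optimal order of the deterministic trade-off between the gap and the settling time.

Several ingredients are borrowed. That an anonymous ring cannot be told from a long repetition of itself is classical [7], also in the presence of coin tosses [8]. Recursive joining of paths with conflicting parities appears in lower bounds for online recoloring [9]. Finite propagation speed was used for platoon impossibility results in [10], and guessing the ring from repeated distances appears in [5]. The new mechanism is that the speed limit turns every conflict about who leads into a permanent loss for the whole ring, and these losses add up across scales.

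Section II formulates the problem. Sections III and IV treat vehicles with and without a coordinator. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Basic Notation

There are $n$ vehicles of length $L$ on a ring of perimeter $P$. Vehicle $i+1$ is ahead of vehicle $i$, and positions are extended to all $i\in\mathbb Z$ by $x_{i+n}=x_i+P$. The speed of vehicle $i$ is $v_i$ and its gap is $y_i=x_{i+1}-x_i-L$. The speed limit is $V_f$. The safe gap at this speed is $d=hV_f+S_0$, where $h$ is the time headway and $S_0$ the standstill distance.

At $t=0$ every vehicle has speed $V_f$, zero acceleration and a gap of at least $d$. These are the low-density equilibria of [1]. We call $y_i-d$ the *slack* of vehicle $i$, and write $s_i$ for its initial value. The mean slack
$$\sigma=P/n-L-d$$
is assumed positive, which means that the density is below critical. A *ring* is a cyclic word $s_0\cdots s_{n-1}$. It is *asymmetric* if its least period is $n$.

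We use the reduced position, the *offset* and the *lag*:
$$X_i(t)=x_i(t)-V_ft-i(d+L),\qquad z_i(t)=X_i(t)-i\sigma,\qquad \ell_i(t)=X_i(0)-X_i(t).$$
The slack of vehicle $i$ is $X_{i+1}-X_i$, and $z_i$ is $n$-periodic in $i$. Vehicle $i$ has lost the travel time $\ell_i/V_f$.

Logarithms are to base 2. We write $\log^*x$ for the number of times $\log$ must be applied to $x$ to obtain a value at most 1.

### B. Desired Configurations

Let $k$ divide $n$. A *desired configuration* consists of $m=n/k$ platoons of $k$ vehicles. Each leader has slack $k\sigma$, and every other vehicle has slack zero. The last vehicle of a platoon is its *tail*. The tails form a residue class modulo $k$, called the *phase*, and any phase is acceptable.

The cases $k=1$ and $k=n$ are the *symmetrical* and *1-platoon* configurations of [1]. The others are its *$m$-platoon* configurations. Vehicles that do not know $n$ can be given either $k$ or $m$, and we treat both. A ring size is *allowed* if it is a multiple of the given number.

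### C. Vehicle Model and Objectives

We use the feedback-linearized model $\dddot x_i=u_i$ of [1], without disturbances. A motion is *admissible* if it meets three requirements:

1. **Speed limit:** $0\le v_i\le V_f$.
2. **Safety:** $y_i\ge hv_i+S_0$.
3. **Comfort:** $a_{\min}\le\dot v_i\le a_{\max}$ and $|u_i|\le u_{\max}$, for given $a_{\min}<0<a_{\max}$ and $u_{\max}>0$.

The speed limit makes $X_i$ and $z_i$ nonincreasing in time. The *cost* of a motion is its mean final lag,
$$J=\frac1n\sum_{i=0}^{n-1}\ell_i(\infty).$$
All motions we construct are admissible. Our lower bounds use only $v_i\le V_f$.

### D. Protocols

Time is measured in rounds. Sensors are sampled, and messages pass between neighbors, once per round.

A *protocol* is a rule, common to all vehicles and all rings, that obeys the speed limit and determines $\ell_i$ on $[0,t]$ from $s_{i-t},\dots,s_{i+t}$, for every integer $t\ge0$. This covers nonlinear and time-varying sampled controllers with unlimited memory and message size. In a *randomized* protocol, each vehicle also tosses one fair coin per round, and the rule may use the first $t$ tosses of vehicles $i-t,\dots,i+t$.

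Identical deterministic vehicles preserve rotational symmetries. We therefore call a protocol *correct* if, on every asymmetric ring of allowed size, the slacks converge to a desired configuration (almost surely, if it is randomized).

Fix $\sigma$ and a tolerance $0\le\eta<\sigma$. A protocol *settles by time $T$* on a ring if, from time $T$ on, every slack is within $\eta$ of its limit. For a randomized protocol, this must hold with probability at least $1/2$. A correct protocol has *order $\beta\ge1$* if, for some $A\ge1$, it settles by
$$T(n)=\lceil An^\beta\rceil$$
on every asymmetric ring of allowed size $n$ and mean slack $\sigma$.

## III. Vehicles With a Coordinator

A coordinator knows the ring and may choose any admissible motion. Let $\bar z$ be the mean initial offset, and put
$$c_r=\min_{j\equiv r\ (\mathrm{mod}\ k)}z_j(0),\qquad c^*=\max_r c_r .$$
Let $\tau_r(i)$ be the largest $j\le i$ with $j\equiv r\pmod k$.

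**Theorem 1.** *The least cost of reaching a desired configuration is*
$$J^*=\bar z-c^*+\tfrac12(k-1)\sigma .$$
*The optimal final positions are exactly*
$$X_i(\infty)=c_r+\sigma\,\tau_r(i),\qquad\text{where } c_r=c^*. \tag{1}$$

*Proof.* See Appendix A.

We call $E=J-J^*\ge0$ the *excess* of a motion. For a protocol, $E_n$ denotes the supremum of the expected excess over asymmetric rings of size $n$ and mean slack $\sigma$.

**Remark 1.** Vehicles that know $n$ or $P$, or have unique identifiers, can tell when their information has gone around the ring. On an asymmetric ring they can then agree on (1) before moving. Thus $E_n$ measures the value of the global data that the coordinator of [1] supplies.

## IV. Vehicles Without a Coordinator

### A. Even Spacing and One Platoon

**Theorem 2.** *For the symmetrical and the 1-platoon configurations, the following hold.*

*(i) Each has an admissible deterministic protocol with $E=0$ on every asymmetric ring. At fixed $\sigma$, it reaches the configuration exactly in $O(n)$ rounds. For the symmetrical configuration, asymmetry is not needed.*

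*(ii) Neither has a correct deterministic protocol that has $E=0$ on every asymmetric ring and in which each vehicle $i$ uses only $s_i,s_{i+1},\dots$.*

*Proof.* See Appendix B.

**Remark 2.** If the settling time is not a concern, two simple local rules are also exactly optimal (Appendix B).

- *Even spacing.* A vehicle ahead of the midpoint of its neighbors drops back to that midpoint. Convergence of rules of this type is known [3], [4]. Optimality is a least action principle, like that of the divisible sandpile [11].
- *One platoon.* A platoon drops back and joins the one behind it whenever its leader's slack divided by its size exceeds the same ratio for that platoon. If $z(0)$ has a unique maximizer, every order of merging elects the coordinator's choice of leader. This is a cyclic form of pooling adjacent violators [12].

### B. Platoons of a Given Size

Since both extreme cases are free, one might expect the same of the configurations between them. This fails already for pairs.

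**Theorem 3.** *Fix $k\ge2$, $\sigma>0$ and $0\le\eta<\sigma$, and let $n\to\infty$ through multiples of $k$.*

*(i) Every correct protocol, randomized or not and however slow, has $E_n\to\infty$.*

*(ii) Every deterministic protocol of order 1 has $E_n=\Omega(\log n)$. One such protocol has $E_n\le(k-1)\sigma(\log n+1)$.*

*(iii) Every deterministic protocol of order $\beta>1$ has*
$$E_n\ge(k-1)(\sigma-\eta)\frac{\log\log n}{\log\beta}-O(1).$$
*One such protocol has*
$$E_n\le(k-1)\sigma\Big(\frac{\log\log n}{\log\beta}+1\Big).$$

*(iv) Every randomized protocol of order $\beta\ge1$ has*
$$E_n\ge(k-1)(\sigma-\eta)\log^*n-O(1).$$
*One of order 1 has $E\le(k-1)\sigma(\log^*n+1)$ on every asymmetric ring of allowed size, for every outcome of the tosses.*

*The protocols giving the upper bounds are admissible, do not use $\sigma$, and settle with $\eta=0$.*

*Proof.* See Appendix C.

**Remark 3.** For $\eta=0$, the bounds in (iii) and (iv) agree up to an additive constant, which may depend on the protocol. The lower bounds hold even if the vehicles know $\sigma$. They use only the slacks $\sigma$ and $\sigma\pm\varepsilon$, for any $0<\varepsilon<\sigma$, and on these rings
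$$J^*\le\tfrac12(k-1)\sigma+\varepsilon.$$
Hence the ratio $J/J^*$ is unbounded as well.

**Remark 4.** These are worst-case statements, and the bad rings repeat gap values exactly. If all gaps are distinct, the protocols of Appendix C have $E=0$, because they test real numbers for equality. A deterministic protocol whose lags at each time depend continuously on the initial gaps cannot escape in this way. Its excess is unbounded even if it converges only on a dense set of rings of each allowed size and mean slack $\sigma$ (Appendix C).

### C. A Given Number of Platoons

Let $E_n'$ be defined like $E_n$, with the supremum restricted to rings whose slacks are all at most $2\sigma$.

**Theorem 4.** *Fix $m\ge2$, $\beta\ge1$, $\sigma>0$ and $0\le\eta<\sigma$, and let $n\to\infty$ through multiples of $m$. Every deterministic protocol of order $\beta$ has $E_n'=\Omega(n^{1/\beta})$. An admissible one, settling with $\eta=0$, has $E\le2n^{1/\beta}\max_is_i$ on every asymmetric ring of allowed size.*

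*Proof.* See Appendix D.

## V. Numerical Example

Take the low-density parameters of [1]: $n=4$, $P=320$ m, $L=4.5$ m, $V_f=29$ m/s, $h=1.5$ s and $S_0=4$ m. Then $d=47.5$ m and $\sigma=28$ m. Let vehicles 1 to 3 form a platoon, with vehicle 4 a gap of 100 m ahead. The slacks are $(0,0,52.5,59.5)$ and, up to a constant, the offsets are $(0,-28,-56,-31.5)$. The least lags, in meters, are as follows.

| Configuration | Lags of vehicles 1 to 4 | Mean |
|---|---|---|
| Symmetrical | 56, 28, 0, 24.5 | 27.125 |
| One platoon | 0, 0, 0, 52.5 | 13.125 |
| Two platoons, leaders 1 and 3 | 59.5, 3.5, 3.5, 0 | 16.625 |
| Two platoons, leaders 2 and 4 | 56, 56, 0, 52.5 | 41.125 |

The first two rows need no coordinator. For example, the merging rule compares $59.5/1$ with $52.5/3$, so vehicle 4 drops back. The last row has the leaders used in [1], and costs about 2.5 times as much as the optimal phase.

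## VI. Conclusion

In the model studied here, a coordinator saves no travel time when the vehicles are to spread evenly or form one platoon. For several equal platoons, its worst-case saving is unbounded, and we determined how that saving depends on the time allowed for settling. Measurement noise, vehicles entering and leaving the ring, and randomized protocols for a given number of platoons remain open.

## Appendix A: Proof of Theorem 1

We first remove the vehicle dynamics from the problem. A *plan* is an array $\hat X_i(t)$, $t=0,1,\dots$, that is nonincreasing in $t$ and nondecreasing in $i$, with $\hat X(0)=X(0)$ and $\hat X_{i+n}=\hat X_i+n\sigma$. We write $\hat z_i=\hat X_i-i\sigma$.

**Lemma 1.** *Every convergent plan has an admissible motion with the same limit, in which $\ell_i$ on $[0,t]$ depends only on the planned lags of vehicle $i$ up to time $t$. If the plan is constant from round $t_0$, the maneuver ends by time $t_0+O(1+\max_i\ell_i(\infty))$.*

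*Proof.* Let $\nu>0$. Put $W_i(t)=X_i(0)$ for $t\le0$, define
$$W_i(t+1)=\max\{\hat X_i(t),\,W_i(t)-\nu\},\qquad t=0,1,\dots,$$
and interpolate linearly. By induction, $W_i(t)\ge\hat X_i(t)$ at integer times, $W$ is nondecreasing in $i$, and $-\nu\le\dot W_i\le0$.

Let $X_i=\phi*W_i$, where $\phi$ is a smooth probability density supported in $[0,1]$. Then $V_f-\nu\le v_i\le V_f$. Also $X_{i+1}\ge X_i$, so $y_i\ge d\ge hv_i+S_0$. Finally,
$$|\dot v_i|\le\nu\|\phi'\|_1,\qquad |u_i|\le\nu\|\phi''\|_1.$$
So the motion is admissible for a small constant $\nu$. The other claims hold because $W_i$ descends at rate $\nu$ until it meets the plan. ∎

Suppose that a motion obeys the speed limit and converges to a desired configuration of phase $r$, with finite cost. The tails then have a common final offset $\gamma$, and $X_i(\infty)=\gamma+\sigma\tau_r(i)$. Hence
$$J=\bar z-\gamma+\tfrac12(k-1)\sigma.$$
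Offsets do not increase, so $\gamma\le c_r$.

Conversely, $c_r+\sigma\tau_r(i)$ is nondecreasing in $i$ and is at most $X_{\tau_r(i)}(0)\le X_i(0)$. By Lemma 1 it is attainable. Maximizing over $r$ proves the theorem. ∎

We record some consequences. Since $z_{j-l}(0)\le z_j(0)+l\sigma$ for $l\ge0$,
$$\min z(0)\le c^*\le\min z(0)+(k-1)\sigma. \tag{2}$$
Since $\min z(\infty)=\gamma-(k-1)\sigma$,
$$E=c^*-\gamma\le\min z(0)-\min z(\infty). \tag{3}$$
Moreover, whatever the final phase is,
$$E\ge c^*+B\quad\text{if every class mod }k\text{ has a vehicle whose offset is at some time}\le-B. \tag{4}$$

## Appendix B: Proof of Theorem 2

For $a<i<b$, define the chord value
$$C_{a,b}(i)=\frac{(b-i)X_a(0)+(i-a)X_b(0)}{b-a}.$$
Then $C_{a,b}(i)-i\sigma$ is the same convex combination of $z_a(0)$ and $z_b(0)$. Comparing a position with a chord therefore compares offsets, and needs no knowledge of $\sigma$.

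**(i) Symmetrical configuration.** Let $H_i(t)$ be the minimum of $X_i(0)$ and all $C_{a,b}(i)$ with $i-t\le a<i<b\le i+t$. This is a minimum of convex combinations of shifts of $X(0)$, over a family that grows with $t$. So $H$ is a plan, and vehicle $i$ can compute its planned lag at time $t$. We have
$$H_i(t)-i\sigma\ge\min z(0),\quad\text{with equality for }t\ge n. \tag{5}$$
For the equality, either $i$ minimizes $z(0)$, or it lies between two minimizers $a$ and $a+n$. Thus $H(n)$ is the optimum (1) for $k=1$.

**(i) One platoon.** Call $i$ *rejected at radius $q$* if there are $a<i<b$ in $[i-q,i+q]$ such that either

- $X_i(0)<C_{a,b}(i)$, or
- $X_i(0)=C_{a,b}(i)$ and $s_a\cdots s_{a+q}$ is lexicographically greater than $s_i\cdots s_{i+q}$.

Rejection persists as $q$ grows. Among the maximizers of $z(0)$, let $i^*$ have the lexicographically greatest sequence $s_{i^*}s_{i^*+1}\cdots$. By asymmetry it is unique modulo $n$.

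If $i^*$ lies on or below a chord, then it lies on it and both endpoints are maximizers. So $i^*$ is never rejected. Every other vehicle is rejected at radius $n$, using the neighboring copies of $i^*$ as $a$ and $b$.

With $q=\lfloor t/2\rfloor$, let $j(i,t)$ be the largest index in $[i-q,i]$ not rejected at radius $q$, or $i-q$ if there is none. This index is nondecreasing in $i$, nonincreasing in $t$, and computable at time $t$. Hence $\hat X_i(t)=X_{j(i,t)}(0)$ is a plan. For $t\ge2n$ it equals (1) with $k=n$ and tail $i^*$.

In both cases all lags are at most $n\sigma$, so Lemma 1 completes the proof of (i).

**(ii)** Run such a protocol on the ring with slacks $(1,2)$. Some vehicle, renumbered 0, has positive lag at some integer time $t$. It has the same lag in every ring that begins with the same word $s_0\cdots s_t$.

For the symmetrical configuration, append zeros to this word until the mean slack is below 1. Vehicle 0 then minimizes $z(0)$. For one platoon, append a single slack so large that the mean exceeds 2. Vehicle 0 is then the unique maximizer of $z(0)$. Both rings are asymmetric, and in both (1) requires $\ell_0(\infty)=0$. Hence $E>0$. ∎

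**The rules of Remark 2.** The first rule is the plan
$$\hat X_i(t+1)=\min\{\hat X_i(t),\ \tfrac12(\hat X_{i-1}(t)+\hat X_{i+1}(t))\}.$$
It preserves $\min\hat z$, so it converges. The limit of $\hat z$ is periodic and convex, hence constant, and so equals $\min z(0)$.

For the second rule, start from single vehicles and plan each platoon at the initial reduced position of its tail. For consecutive tails $a<i<b$, the rule removes tail $i$ when
$$\frac{X_b(0)-X_i(0)}{b-i}>\frac{X_i(0)-X_a(0)}{i-a},$$
that is, when $X_i(0)<C_{a,b}(i)$. The maximizer of $z(0)$ is never removed. When no merge is possible, the ratios are cyclically nonincreasing, so they all equal $\sigma$. All remaining tails then have the same offset, so only the maximizer remains.

## Appendix C: Proof of Theorem 3

### Lower bounds

Let $\delta=(k-1)(\sigma-\eta)$ and $0<\varepsilon<\sigma$. For part (i), take $\eta=\sigma/2$. In words, exponents denote repetition. We normalize every ring by $z_0(0)=0$.

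**The rings.** Start from $w_0=(\sigma+\varepsilon)(\sigma-\varepsilon)\sigma^{k-2}$. Given $w_j$ of length $n_j$, let $T_j\ge n_j$ be an integer by which the protocol settles on $w_j$. In (i) it exists by correctness, and in (ii)–(iv) we take $T_j=T(n_j)$. Define
$$w_{j+1}=(w_j^M\,\sigma)^{kQ}\,\sigma^k,\qquad M=2\lceil T_j/n_j\rceil+1,$$
where $Q=1$ for a deterministic protocol and $Q=2^{6T_j^2}$ for a randomized one. Call each factor $w_j^M$ a *block*. A block has at most $5T_j$ vehicles, so
$$T_j<n_{j+1}\le6kQT_j. \tag{6}$$

Each $w_j$ has mean $\sigma$, length divisible by $k$, and offsets in $\{0,\varepsilon\}$. In particular $c^*\ge0$. The ring $w_0$ is asymmetric. For $j\ge1$, induction shows that the final run of letters $\sigma$ is the unique longest one, so $w_j$ is asymmetric too. These properties survive appending further copies of $\sigma^k$.

**Claim.** On $w_j$, with positive probability, $\min_iz_i(T_j)\le-j\delta$.

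This is clear for $j=0$. Suppose it holds for $j$. Fix the first $T_j$ tosses of all $n_j$ vehicles, and an index $0\le i_j<n_j$, for which $z_{i_j}(T_j)\le-j\delta$. Call a block of $w_{j+1}$ *good* if each of its $M$ copies of $w_j$ receives these tosses. For a deterministic protocol, every block is good.

Consider the copy of vehicle $i_j$ in the middle copy of $w_j$ in a good block. Up to time $T_j$, it has the same information as on the ring $w_j$. It also has the same initial offset. Its offset at time $T_j$ is therefore at most $-j\delta$.

Block number $b$ starts at index $b(Mn_j+1)$, so this vehicle lies in the class $b+i_j$ modulo $k$. Each class is served by $Q$ blocks. In the randomized case, the blocks are good independently, each with probability at least $2^{-5T_j^2}$. Since $T_j\ge k\ge2$, the probability that some class has no good block is at most
$$k\exp(-2^{T_j^2})\le2^{-T_j}\le\tfrac14 .$$
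Outside this event,
$$\text{every class mod }k\text{ has a vehicle with }z_i(T_j)\le-j\delta. \tag{7}$$

With probability at least $1/4$, (7) holds and all slacks at time $T_{j+1}$ are within $\eta$ of their limits. One of the vehicles in (7), say $a$, is then a tail of the limiting configuration. The slacks of vehicles $a,\dots,a+k-2$ at time $T_{j+1}$ are at most $\eta$. Since $T_{j+1}>T_j$,
$$z_{a+k-1}(T_{j+1})\le z_a(T_j)+(k-1)(\eta-\sigma)\le-(j+1)\delta .$$
This proves the claim.

**The rates.** Statement (7) and its probability bound are unaffected by appending copies of $\sigma^k$ to $w_{j+1}$. By (4) and $T_j\ge j$,
$$E_n\ge(1-2^{-T_j})\,j\delta\ge(j-1)\delta\qquad\text{for all allowed }n\ge n_{j+1}. \tag{8}$$
This proves (i).

For deterministic protocols, (6) gives $n_{j+1}\le12kAn_j^\beta$. Hence $\log n_j=O(j+1)$ if $\beta=1$, and $\log n_j=O(\beta^j)$ if $\beta>1$.

For randomized protocols, (6) gives $n_{j+1}\le2^{n_j^c}$ for a constant $c\ge1$. Then $q_j=2cn_j^c$ satisfies $q_{j+1}\le2^{q_j}$, so $\log^*n_j\le j+O(1)$.

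Applying (8) with $n_{j+1}\le n<n_{j+2}$ gives the lower bounds in (ii)–(iv).

**Continuous protocols (Remark 4).** Replace $w_0$ by a ring of the same size and mean on which the protocol converges, changing the offsets by at most $\varepsilon$. Replace each $w_{j+1}$ likewise, changing the offsets at times $0$ and $T_j$ by at most $2^{-j}\varepsilon$. Density and continuity allow this. The errors sum to at most $3\varepsilon$, so the same induction gives $c^*\ge-3\varepsilon$ and $E\ge j\delta-6\varepsilon$ on $w_{j+1}$.

### Upper bounds

We build a plan in stages, with integer parameters $1\le p_j\le R_j$ for $j\ge1$. Let $\hat X$ be the plan at the start of stage $j$. The *label* of vehicle $l$ is the pair $(s_l,\hat X_{l+1}-\hat X_l)$. Each vehicle $i$ takes three steps.

1. It collects the labels of vehicles $i-R_j,\dots,i+R_j$ and finds the least period $p$ of this word. It *guesses* $p$ if $p\le p_j$ and $p$ is an allowed size.
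2. If it guesses, it regards one period as an entire ring with initial positions $\hat X$, and computes its own optimal position $Y_i$ from (1). The $p$ rotations of the label word are distinct. Ties are broken by choosing, among vehicles in optimal phases, the one with the lexicographically greatest rotation as a tail. If it does not guess, it sets $Y_i=\hat X_i$.
3. Its new planned position is $\hat X_i^+=\min_{i\le l\le i+p_j}Y_l$.

A stage takes $O(R_j)$ rounds and uses only relative positions. Let $\hat c^*$ denote $c^*$ computed from the current plan on the true ring.

**Effect of one stage.** Suppose that vehicle $i$ guesses $p$, with platoon size $k'$, phase $r$ and tail $\tau\in(i-k',i]$. In the guessed ring, the minimum defining $c_r$ is attained at some $a\in(i-p,i]$. Then $a\le\tau<a+p$. By (1), $Y_i$ is the value at $\tau$ of the chord from $(a,\hat X_a)$ to $(a+p,\hat X_{a+p})$. Both endpoints lie in the observed window, so they are true planned positions even if the guess is wrong. It follows that
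$$\hat X_{i-p_j}\le Y_i\le\hat X_i,\qquad Y_i-i\sigma\ge\min\hat z-(k'-1)\sigma. \tag{9}$$

For $l>i+p_j$ we have $Y_l\ge\hat X_{l-p_j}\ge\hat X_i\ge Y_i$. Thus $\hat X_i^+=\min_{l\ge i}Y_l$, which is nondecreasing in $i$. So the stages define a plan. Moreover,
$$\hat X_i^+\ge\hat X_{i-p_j},\qquad \min\hat z^+\ge\min_l(Y_l-l\sigma). \tag{10}$$

**Late stages.** Suppose that $R_j\ge n$. A period $p\le p_j$ of the window gives $s_l=s_{l+p}$ for $n$ consecutive values of $l$, and hence for all $l$. By asymmetry, $n$ divides $p$. So nobody guesses if $p_j<n$, and everybody guesses $n$ if $p_j\ge n$.

In the latter case, all vehicles compute the same optimal configuration for the current plan, and $\hat X^+=Y$. Later stages leave it unchanged, since its optimal cost is zero.

**Parts (ii) and (iii).** Take $R_j=p_j=2^j$ in (ii), and $R_j=p_j=\lceil2^{\beta^j}\rceil$ in (iii). Let $N$ be the first stage with $p_N\ge n$. Then $N\le\log n+1$ and $N\le\log\log n/\log\beta+1$, respectively.

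By (9) and (10), each stage lowers $\min\hat z$ by at most $(k-1)\sigma$. So (3) gives $E\le N(k-1)\sigma$. Stage $N$ ends at time $O(p_N)=O(n^\beta)$. Every lag is at most $n\sigma+N(k-1)\sigma=O(n)$, so Lemma 1 gives order $\beta$.

**Part (iv).** Take $R_j=p_j=2^j$, and add $3p_j$ fresh tosses to each label. Put $g_j=\log^*p_j$, and use the plan $H$ of Appendix B to define the floor
$$F_i=H_{i-g_j(k-1)}(p_j).$$
Before step 3, replace $Y_i$ by $\min\{\hat X_i,\max\{Y_i,F_i\}\}$. This preserves (9), and a stage still takes $O(p_j)$ rounds. By (5), (10) and induction, after stage $j$,
$$\min\hat z\ge\min z(0)-g_j(k-1)\sigma .$$

Let $g$ be the value of $g_j$ at the last stage with $p_j<n$ in which anyone guesses, or 0 if there is none. Then $g\le\log^*n$. By (2), just before the first stage $N$ with $p_N\ge n$,
$$\hat c^*\ge\min z(0)-g(k-1)\sigma. \tag{11}$$

From stage $N$ on, each new plan lies between the old plan and an optimal configuration for it. Hence $\hat c^*$ no longer changes. All offsets of these optimal configurations are at least $\min z(0)-(g+1)(k-1)\sigma$. By the equality in (5), the floor is inactive as soon as $j\ge N$ and $g_j\ge g+1$. The plan then reaches a desired configuration. By (2), (3) and (11),
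$$E\le(g+1)(k-1)\sigma\le(k-1)\sigma(\log^*n+1).$$

It remains to bound the time. A guess at a stage with $p_j<n$ requires two distinct vehicles, at most $p_j$ apart, to have the same $3p_j$ tosses. This has probability at most $np_j2^{-3p_j}$, which is at most $2^{-p_j}$ when $p_j>\log n$.

So with probability at least $1-2/n$, no guess occurs at a stage with $\log n<p_j<n$. In that case
$$g\le\log^*(\log n)=\log^*n-1\le g_N-1,$$
and the plan is final after stage $N$, at time $O(n)$. The lags are again $O(n)$, so Lemma 1 applies. For $n<4$, the completion time is bounded for every outcome. The protocol therefore has order 1. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Use the deterministic stages of Appendix C, with $p_j=2^j$, $R_j=\lceil p_j^\beta\rceil$ and guessed platoon size $k'=p/m$.

Before the first stage with $p_j\ge n$, only stages with $R_j<n$ can change the plan. Their values of $p_j$ sum to some $S<2n^{1/\beta}$. By (10), after these stages,
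$$\hat X_i\ge X_{i-S}(0)\ge X_i(0)-S\max_ls_l.$$
Hence $E=c^*-\hat c^*\le2n^{1/\beta}\max_ls_l$. The plan is final at time $O(n^\beta)$. All lags are at most $(n+S+n/m)\sigma=O(n)$, so Lemma 1 gives order $\beta$.

**Lower bound.** Let $D\ge1$ be an integer, and put $p=5mD$, $T=T(p)$ and $\varepsilon=(\sigma-\eta)/2$. Run the protocol on
$$w=(\sigma+\varepsilon)(\sigma-\varepsilon)\sigma^{p-2}.$$
Its initial offsets lie in $\{0,\varepsilon\}$, and its platoons have $5D$ vehicles.

At time $T$, a vehicle $l$ places ahead of its tail has offset at most $\varepsilon-l(\sigma-\eta)$. Take the vehicles of one platoon with $2D\le l\le4D$, and renumber them $-D,\dots,D$, keeping the values of the offsets. Then
$$z_r(T)\le-D(\sigma-\eta)\qquad\text{for }|r|\le D. \tag{12}$$

Choose an integer interval $I$ with $[-2T,2T]\subseteq I\subseteq[-3T,3T]$ and initial offset zero at both ends. Let $n=mk$ with $k\ge8T$, and put $Z=(I+n\mathbb Z)\cup k\mathbb Z$. Define a ring of size $n$ and mean slack $\sigma$ through its $n$-periodic offsets. On $I$ they are those of $w$, and outside $I+n\mathbb Z$ they are
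$$z_i(0)=-\sigma\min\{D,\operatorname{dist}(i,Z)\}.$$

Its slacks lie in $[0,2\sigma]$. The values $\sigma\pm\varepsilon$ occur only within $I$, which is shorter than half the ring, so the ring is asymmetric. The offsets on $k\mathbb Z$ are nonnegative, so $c^*\ge0$.

For $|r|\le D$, vehicle $r$ has the same information up to time $T$ as on $w$, so (12) still holds. For $D<|r|\le k/2$, vehicle $k+r$ is at distance at least $D$ from $Z$, so its initial offset is $-D\sigma$. These vehicles cover every class modulo $k$, and (4) gives
$$E\ge D(\sigma-\eta).$$
The only size condition is $n\ge8m\,T(5mD)$. It holds for large $n$ with $D=\lfloor cn^{1/\beta}\rfloor$ and a small constant $c>0$. ∎
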